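# A Uniqueness Theorem for Kullback–Leibler Model Selection Tests

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask for which measures of fit one can test, with uniform size control, which of two possibly misspecified models is closer to the distribution of iid continuous data. Consider any criterion that is uniquely minimized at the truth and is invariant, meaning that it depends only on the distribution of the likelihood ratio. On pairs with bounded log-likelihood ratio, it admits such tests if and only if it is a strictly increasing function of the Kullback–Leibler (KL) distance. No functional form or continuity is assumed. We then fix regular parametric models with compact parameter spaces, nested or not, and a class of data-generating processes defined by strict moment inequalities. In every sample size, a valid one-sided test or confidence set for any criterion obeying the data-processing inequality is automatically valid for the KL criterion. Finally, let the true density have smoothness $s$ in dimension $k>4s$. Uniformly over candidates with bounded log densities, relative fit under a continuous invariant criterion is root-$n$ estimable only if the criterion is affine in KL on such pairs. This threshold is sharp.

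**KEYWORDS:** Blackwell order; Misspecification; Pseudo-true value; Uniform size control; Vuong test

## 1. Introduction

A choice among models that may all be wrong requires a measure of how wrong each one is. Following Akaike (1973), much of the literature uses the Kullback–Leibler (KL) distance. It defines the target of maximum likelihood under misspecification (White 1982) and the null hypothesis of Vuong's (1989) test. Other criteria have also been advocated, among them the Hellinger distance (Beran 1977), forecast losses (Diebold and Mariano 1995; Rivers and Vuong 2002), and kernel discrepancies (Brück, Fermanian, and Min 2023).

Shi (2015), Schennach and Wilhelm (2017), and Liao and Shi (2020) argued that a model selection test should control size uniformly over a large class of data-generating processes, and they constructed KL tests that do. Schennach and Wilhelm motivated the KL criterion by its convenience and noted that their method extends to other measures of fit, such as forecast losses. Such measures, however, depend on how the data are recorded, for instance in levels or in logarithms. The KL distance does not, and neither do the Hellinger, total variation, or Rényi distances. This raises the question of which criteria of the second kind can be tested uniformly.

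In this article, we show that there is essentially one. We consider iid data with a Lebesgue density and call a criterion invariant if it depends only on the distribution of the likelihood ratio. On pairs with bounded log-likelihood ratio, an invariant criterion that is uniquely minimized at the truth is testable if and only if it is a strictly increasing function of KL (Theorem 1). Testability asks only that each alternative be detectable by some test in some sample size. For multivariate data and lower semicontinuous criteria, invariance follows as soon as the criterion is unaffected by linear transformations and by monotone transformations of one variable (Proposition 1).

Our second result concerns given regular parametric models with compact parameter spaces, when the truth is restricted only through moments. Every true distribution is statistically indistinguishable from distributions under which its KL pseudo-true value is the best fit by *all* criteria obeying the data-processing inequality (Theorem 2). A valid one-sided test for any such criterion is therefore a valid test of Vuong's hypothesis, and a valid confidence set must cover the KL pseudo-true value. At nondegenerate null distributions, no change of criterion within this class can improve on the local power of the tests of Vuong and of Schennach and Wilhelm.

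Our third result measures how much smoothness of the truth helps. Suppose its density has smoothness $s$ in dimension $k>4s$, and the candidates range over densities with bounded logarithms. If a continuous invariant criterion is not affine in KL on bounded pairs, relative fit cannot be estimated uniformly at a rate faster than $n^{-4s/(4s+k)}$ (Theorem 3). The Pearson divergence attains this rate.

The closest earlier result is by Gao, Sun, and Su (2025). They showed that, among continuously differentiable $f$-divergences, only multiples of KL have differences that are expectations of a known function. Other characterizations of KL also begin from algebraic properties (Csiszár 2008; Jiao et al. 2014). Such results explain why a sample mean works for KL, but they do not exclude other procedures for other criteria. Statistical lower bounds are known for particular criteria. Bousquet, Kane, and Moran (2019) treated total variation, and Modak, Balakrishnan, and Suresh (2025) treated the Hellinger and symmetric chi-squared distances. Accordingly, Park, Balakrishnan, and Wasserman (2023) gave exact confidence sets for KL projections but approximate ones for Hellinger and total variation projections. To our knowledge, neither a characterization over all invariant criteria nor a counterpart of Theorem 2 was previously available.

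Several of our tools come from other work. That fine-scale perturbations of a density obstruct inference goes back to Le Cam and Schwartz (1960) and Donoho (1988). Pomatto, Strack, and Tamuz (2020) showed that diffuse noise can turn a ranking of means into stochastic dominance, which is the intuition behind Theorem 2. A related collapse of many divergences to KL occurs in catalytic majorization (Rethinasamy and Wilde 2020). The exponent in Theorem 3 is the classical one for integral functionals (Birgé and Massart 1995; Laurent 1996). What is new there is that it applies without any functional form.

All proofs are collected in the Appendix.

## 2. Setup

Let $\mathbf P$ be the set of distributions on $\mathbb R^k$ with a Lebesgue density. We write densities in lowercase. The data $X_1,\dots,X_n$ are iid from $P\in\mathbf P$. A test is a measurable function $\phi$ of the data with values in $[0,1]$, and $E_P\phi$ is its rejection probability. Randomization and sample splitting are thus allowed.

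A *criterion* is any function $D:\mathbf P\times\mathbf P\to[0,\infty]$, where $D(P,Q)$ measures how poorly the candidate $Q$ describes the truth $P$. The KL distance is $K(P:Q):=E_P\ln(p/q)$. We call $(P,Q)$ *$M$-bounded* if $e^{-M}q\le p\le e^Mq$ almost everywhere, and *bounded* if this holds for some finite $M$.

*Definition 1.* A criterion $D$ is

(i) *proper* if $D(P,Q)>D(P,P)$ whenever $Q\ne P$;

(ii) *invariant* if, for $P\ll Q$, the value $D(P,Q)$ depends only on the distribution of $p/q$ under $Q$;

(iii) *monotone* if $D(P',Q')\le D(P,Q)$ whenever one Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$.

Property (iii) is the data-processing inequality. It implies (ii) by Blackwell's theorem, stated in the Appendix. The Rényi divergences are monotone, as are the $f$-divergences $\int\chi(p/q)\,q$ with $\chi$ convex and $\chi(1)=0$. The latter include the KL, reverse KL, squared Hellinger, total variation, and Pearson divergences.

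For multivariate data, invariance follows from a requirement that looks much weaker.

**Proposition 1.** Let $k\ge2$, and let $D$ be jointly lower semicontinuous in total variation. Suppose $D(P,Q)$ is unchanged when both distributions are transformed by an invertible linear map, or by $x\mapsto(\psi(x_1),x_2,\dots,x_k)$ with $\psi$ an increasing diffeomorphism of $\mathbb R$. Then $D$ is invariant.

## 3. Testable Criteria

We begin with the most favorable setting for the statistician. Each model is a single distribution, $Q_A$ or $Q_B$. The truth is known to lie in the set $\mathcal B_M$ of those $P$ for which both $(P,Q_A)$ and $(P,Q_B)$ are $M$-bounded. To select model B is to reject

$$H_0:\ D(P,Q_A)\le D(P,Q_B).\tag{1}$$

*Definition 2.* A criterion is *testable* if, for all $Q_A,Q_B\in\mathbf P$, all $M<\infty$, and every $P\in\mathcal B_M$ that violates (1), there are a sample size $n$ and a test $\phi$ with

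$$E_P\phi>\sup\{E_{P'}\phi:\ P'\in\mathcal B_M\text{ satisfies (1)}\}.$$

The test and the sample size may depend on $M$ and on the alternative $P$. The definition is met whenever there are consistent tests of asymptotic level $\alpha<1$ uniformly over the null distributions in $\mathcal B_M$.

**Theorem 1.** Let $D$ be invariant.

(i) If $D$ is testable, there is a function $\Psi$ such that $D(P,Q)=\Psi(K(P:Q))$ for all bounded pairs.

(ii) If $D$ is also proper, it is testable if and only if this representation holds with $\Psi$ strictly increasing.

The main step is an exact construction. Suppose $Q_A$ and $Q_B$ have the same KL distance from $P$. We multiply the density of $P$ by a rapidly oscillating factor with local average one, chosen so that the two likelihood ratios have the *same distribution*. Every invariant criterion then declares a tie. As the oscillation becomes faster, the rejection probability of any given test tends to its value under $P$.

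*Remark 1.* The argument does not rely on gross misspecification. If Definition 2 holds for a single $M>0$, however small, then $D$ is a function of $K$ on $(M/3)$-bounded pairs.

*Remark 2.* If (1) is replaced by the two-sided hypothesis of equal fit, the same proof gives Theorem 1 with "one-to-one" in place of "strictly increasing."

*Remark 3.* Proposition 1 needs $k\ge2$. On the line, the Kolmogorov distance is proper, continuous, and unchanged by monotone transformations. It is testable because the empirical distribution function is uniformly consistent, and it is not a function of $K$. By Proposition 1 and Theorem 1, it has no multivariate analog with these properties.

## 4. Parametric Models

Theorem 1 asks that a criterion work for all candidates. A researcher with two particular models might hope for more freedom, or might accept power against only some alternatives. We now show what is possible in that case.

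For $m=A,B$, let model $m$ consist of densities $f_m(\cdot;\theta)$, where $\theta$ ranges over a compact subset $\Theta_m$ of a Euclidean space. Dimension zero is allowed.

*Assumption 1.* There is a Borel set $\mathcal S\subset\mathbb R^k$ outside of which all model densities vanish. For $m=A,B$, the function $f_m$ is measurable, and there is an open set containing $\Theta_m$ on which $f_m(x;\cdot)$ is positive and twice continuously differentiable for all $x\in\mathcal S$. At each $\theta\in\Theta_m$, no nonzero linear combination of the components of $\nabla_\theta\ln f_m(\cdot;\theta)$ vanishes almost everywhere on $\mathcal S$.

*Assumption 2.* There is a measurable $F:\mathcal S\to[1,\infty)$, integrable under every distribution in the two models, such that

$$|\ln f_m(x;\theta)|+\|\nabla_\theta\ln f_m(x;\theta)\|+\|\nabla^2_\theta\ln f_m(x;\theta)\|\le F(x)$$

for $m=A,B$, all $x\in\mathcal S$, and all $\theta$ in a compact neighborhood of $\Theta_m$.

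The models may be nested, overlapping, or disjoint. Pseudo-true values need not be unique or interior.

*Assumption 3.* The class $\mathcal P$ of possible truths is a subset of $\mathbf P_F:=\{P\in\mathbf P:P(\mathcal S)=1,\ E_PF<\infty\}$ that is open in the following sense. For each $P\in\mathcal P$, there are finitely many measurable $\psi_i$ with $|\psi_i|\le F$ such that $\mathcal P$ contains every $P'\in\mathbf P_F$ for which $\max_i|E_{P'}\psi_i-E_P\psi_i|$ is sufficiently small.

Examples are $\mathbf P_F$ itself and $\{P\in\mathbf P_F:E_PF<\overline M\}$. Since $F$ can be enlarged, subject to Assumption 2, this covers bounds on higher moments. One may also impose any open condition on the population log-likelihoods and their first two derivatives, such as a unique interior maximizer with nonsingular Hessian (see Section A.4).

Let $\Theta$ be the disjoint union of $\Theta_A$ and $\Theta_B$. We write $f(\cdot;\theta)$ and $P_\theta$ for the corresponding density and distribution.

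**Theorem 2.** Suppose Assumptions 1–3 hold. Let $P\in\mathcal P$, and let $\theta^*$ maximize $E_P\ln f(X;\theta)$ over $\Theta$. For every $n$, every test $\phi$, and every $\eta>0$, there is $P'\in\mathcal P$ such that $(P',P_{\theta^*})$ is bounded, $|E_{P'}\phi-E_P\phi|<\eta$, and

$$D(P',P_{\theta^*})\le D(P',P_\theta)\quad\text{for all }\theta\in\Theta\text{ and all monotone }D.\tag{2}$$

The proof again uses an oscillating factor, now with a truncated Pareto-like distribution. By Blackwell's theorem, (2) reduces to inequalities between truncated means of this factor. These means are nearly affine in the logarithm of the truncation point, which is how the expected log-likelihood enters.

*Remark 4.* The result is not an artifact of ties. For an $f$-divergence whose $\chi$ is not affine on any neighborhood of one, our construction makes (2) strict whenever $P_\theta\neq P_{\theta^*}$.

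### 4.1. Size

Define

$$d^*(P):=\max_{\Theta_A}E_P\ln f_A(X;\theta)-\max_{\Theta_B}E_P\ln f_B(X;\theta).$$

The one-sided version of Vuong's null hypothesis is $\mathcal N_{\rm KL}:=\{P\in\mathcal P:d^*(P)\ge0\}$. Its counterpart for a criterion $D$ is

$$\mathcal N_D:=\Big\{P\in\mathcal P:\ \inf_{\Theta_A}D(P,P_\theta)\le\inf_{\Theta_B}D(P,P_\theta)\Big\}.$$

Let $\mathcal N_*$ be the set of $P\in\mathcal N_{\rm KL}$ that belong to $\mathcal N_D$ for every monotone $D$.

**Corollary 1.** Under Assumptions 1–3, for every $n$, every test $\phi$, and every monotone $D$,

$$\sup_{P\in\mathcal N_{\rm KL}}E_P\phi=\sup_{P\in\mathcal N_*}E_P\phi\le\sup_{P\in\mathcal N_D}E_P\phi.$$

A level-$\alpha$ test for $D$ therefore has power at most $\alpha$ wherever $D$ favors model B and KL does not. These are exactly the cases in which the choice of $D$ would have added a rejection.

The equality also gives Vuong's hypothesis a meaning that requires no preference for KL. Testing it is the same problem as testing that model A is at least as good as model B by every monotone criterion.

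### 4.2. Local Power

Let $P_0\in\mathcal P$ satisfy $d^*(P_0)=0$ and have unique pseudo-true values $\theta_A^*$ and $\theta_B^*$. Suppose $L:=\ln f_A(X;\theta_A^*)-\ln f_B(X;\theta_B^*)$ has variance $\sigma^2\in(0,\infty)$ under $P_0$. For bounded $g$ with $E_{P_0}g=0$, let $P_{n,g}$ have density $(1+g/\sqrt n)p_0$.

**Corollary 2.** Suppose Assumptions 1–3 hold, $P_0$ is as above, $D$ is monotone, and $\limsup_n\sup_{P\in\mathcal N_D}E_P\phi_n\le\alpha\in(0,1)$. If $\sqrt n\,d^*(P_{n,g})\to-\delta<0$, then

$$\limsup_{n\to\infty}E_{P_{n,g}}\phi_n\le\Phi(\delta/\sigma-z_{1-\alpha}).$$

Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its $(1-\alpha)$-quantile. The bound is the local power of the one-sided Vuong test. Under the conditions of Theorem 3 of Schennach and Wilhelm (2017), it is also that of their one-sided test with a vanishing regularization parameter.

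### 4.3. Confidence Sets

Now consider a single model, that is, take $A=B$.

**Corollary 3.** Suppose Assumptions 1–3 hold and $D$ is monotone. Let a confidence set $C_n$ satisfy $P(\theta\in C_n)\ge1-\alpha$ for every $P\in\mathcal P$ and every $\theta$ minimizing $D(P,P_\theta)$. Then the same inequality holds for every $P\in\mathcal P$ and every $\theta$ maximizing $E_P\ln f(X;\theta)$.

*Example 1 (Normal Location).* Let the model be $N(\theta,1)$ with $\theta$ in a compact interval, and let $\mathcal P$ consist of all densities with finite variance. Fix any $P\in\mathcal P$ and any $\theta$ in the interval. An arbitrarily small normal contamination of $P$ has mean $\theta$, and hence KL pseudo-true value $\theta$. Corollary 3 then gives $P(\theta\in C_n)\ge1-\alpha$ for *all* $P$ and *all* $\theta$. The impossibility result of Bahadur and Savage (1956) thus extends to every monotone criterion, including those chosen for their robustness to outliers.

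## 5. Smooth Data-Generating Processes

The preceding arguments use rapidly oscillating densities, which a smoothness bound would exclude. Fix $s>0$ and $0<R\le1/2$. Let $\mathcal H_s$ contain the distributions on $[0,1]^k$ with $\|p-1\|_{C^s}\le R$, where the Hölder norm includes the supremum norm. Write

$$\Gamma(P):=D(P,Q_B)-D(P,Q_A),\qquad\rho_n:=n^{-4s/(4s+k)}.$$

*Definition 3.* Relative fit is *estimable at rate $\delta_n$* if, for every $M$, there is a constant $C_M$ with the following property. For all large $n$ and all densities $q_A,q_B$ on $[0,1]^k$ with $|\ln q_A|,|\ln q_B|\le M$, some estimator $\hat\Gamma$ satisfies

$$\sup_{P\in\mathcal H_s}P\big(|\hat\Gamma-\Gamma(P)|>C_M\delta_n\big)\le1/4.$$

Smoothness is imposed on the unknown truth only. The candidates are known and need not be smooth.

*Assumption 4.* For every $M$, the criterion $D$ is finite and continuous in total variation on the set of $M$-bounded pairs.

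**Theorem 3.** (i) Let $k>4s$, and let $D$ be invariant and satisfy Assumption 4. The following are equivalent:

(a) relative fit is estimable at rate $n^{-1/2}$;

(b) relative fit is estimable at some rate $\delta_n=o(\rho_n)$;

(c) $D=c_1K+c_0$ on bounded pairs, for constants $c_0,c_1\ge0$.

(ii) For all $k$ and $s$, relative fit under the Pearson divergence $\int p^2/q-1$ is estimable at rate $\rho_n+n^{-1/2}$.

Part (ii) shows that neither the exponent nor the threshold $k>4s$ can be improved. For Lipschitz densities, for example, part (i) applies once five variables are observed.

## 6. Extensions

The proof of Theorem 2 applies without change to any finite number of models. A set of models that retains each $D$-best model with probability $1-\alpha$, uniformly over $\mathcal P$, must therefore do the same for each KL-best model.

Our results also show which alternatives to KL remain. One can give up invariance, as forecast losses and kernel discrepancies do. One can give up exact comparisons and ask only whether one model is closer by a given factor (Baraud 2011; Park, Balakrishnan, and Wasserman 2023). Or one can assume smoothness, at the cost described in Theorem 3.

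Continuous data are essential to our arguments, since on a fixed finite sample space every continuous criterion can be estimated uniformly. We have not treated conditional models or models defined by moment conditions.

## Appendix: Proofs

### A.1. Preliminaries

We use three published results.

* **Isomorphism theorem** (Kechris 1995, Theorem 17.41). Every standard Borel space with an atomless probability measure is isomorphic to $[0,1]^k$ with Lebesgue measure. An isomorphism preserves tests and distributions of likelihood ratios. For invariant $D$, we may therefore build our examples on any such space.
* **Blackwell's theorem** (Blackwell 1953; Torgersen 1991). Let $P\ll Q$ and $P'\ll Q'$. A Markov kernel mapping $P$ to $P'$ and $Q$ to $Q'$ exists if and only if $\int\min(p',\gamma q')\ge\int\min(p,\gamma q)$ for all $\gamma>0$.
* **Lyapunov's theorem** (see Dvoretzky, Wald, and Wolfowitz 1951). The range of a finite atomless vector measure with values in a Euclidean space is convex.

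**Lemma A.1.** Let $g,g_1,g_2,\dots$ be uniformly bounded densities with respect to a probability measure $\nu$. Suppose $\int\psi g_j\,d\nu\to\int\psi g\,d\nu$ for all $\psi$ in a set whose span is dense in $L^1(\nu)$. Then $E_{g_j\nu}\phi\to E_{g\nu}\phi$ for every $n$ and every $\phi\in L^1(\nu^n)$.

*Proof.* The claim holds for products $\psi_1(x_1)\cdots\psi_n(x_n)$. These span a dense subspace of $L^1(\nu^n)$, and the product densities are uniformly bounded. ∎

We identify a distribution on a space $\Omega$ with its product with the uniform distribution on $[0,1)$. This does not change likelihood ratios. A *multiplier* is a measurable function $\xi(\omega,u)>0$ with bounded logarithm and $\int_0^1\xi(\omega,u)\,du=1$ for all $\omega$. Put $\xi_j(\omega,u):=\xi(\omega,ju\bmod1)$. For a bounded pair $(P,Q)$ on $\Omega$, an invariant $D$, and any test $\phi$,

$$D(\xi_jP,Q)=D(\xi P,Q)\ \text{ for all }j,\qquad E_{\xi_jP}\phi\to E_P\phi.\tag{A.1}$$

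The equality holds because $ju\bmod1$ is uniform. The limit follows from Lemma A.1, applied to indicators of sets $E\times I$ with $I$ an interval.

**Lemma A.2.** Let $(P,Q_A)$ and $(P,Q_B)$ be $M$-bounded, with $K(P:Q_A)=K(P:Q_B)$. There is a multiplier $\xi$ with $|\ln\xi|\le2M$ such that $D(\xi P,Q_A)=D(\xi P,Q_B)$ for every invariant $D$.

*Proof.* Let $q_A,q_B$ denote densities with respect to $P$, and put $L:=\ln(q_A/q_B)$, so that $E_PL=0$. If $L=0$ almost surely, take $\xi=1$. Otherwise, $c:=E_PL^+=E_PL^->0$.

As in the Skorokhod embedding, we pair the positive and negative parts of $L$. Draw $\omega_\pm$ from $L^\pm P/c$ and, independently, $V$ uniformly from $[0,1]$. Set

$$W_\pm:=q_A(\omega_\pm)^V\,q_B(\omega_\pm)^{1-V}\in[e^{-M},e^M].$$

For complex $z$ we have $q_A^z-q_B^z=zL\int_0^1(q_A^vq_B^{1-v})^z\,dv$. Therefore

$$E_P\big[(q_A^z-q_B^z)1\{\pm L>0\}\big]=\pm cz\,EW_\pm^z.\tag{A.2}$$

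At $z=1$ the two left-hand sides sum to zero, so $EW_+=EW_-=:\kappa$. Define measures $\mu_\pm$ by

$$\int\psi\,d\mu_\pm:=E\big[(W_\pm/\kappa)\,\psi(\kappa/W_\pm)\big].$$

Each is a probability measure on $[e^{-2M},e^{2M}]$ with mean one, and $\int y^{1-z}\mu_\pm(dy)=\kappa^{-z}EW_\pm^z$.

Let $\xi(\omega,\cdot)$ be the quantile function of $\mu_-$ if $L(\omega)>0$, that of $\mu_+$ if $L(\omega)<0$, and the constant one otherwise. By (A.2),

$$E_{\xi P}\big[(q_A/\xi)^z-(q_B/\xi)^z\big]=cz\kappa^{-z}\big(EW_+^z\,EW_-^z-EW_-^z\,EW_+^z\big)=0.$$

Taking $z$ imaginary shows that $\xi/q_A$ and $\xi/q_B$ have the same distribution under $\xi P$. Reweighting this distribution by $1/y$ gives both the distribution of $\xi/q_A$ under $Q_A$ and that of $\xi/q_B$ under $Q_B$. ∎

### A.2. Proof of Theorem 1

(i) Let $(P_1,Q_1)$ and $(P_2,Q_2)$ be $M$-bounded pairs with equal KL distances. Put

$$P:=P_1\otimes P_2,\qquad Q_A:=Q_1\otimes P_2,\qquad Q_B:=P_1\otimes Q_2.$$

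By invariance, $D(P,Q_A)=D(P_1,Q_1)$ and $D(P,Q_B)=D(P_2,Q_2)$, and likewise for $K$. Take $\xi$ from Lemma A.2. By (A.1), the distributions $\xi_jP\in\mathcal B_{3M}$ satisfy (1) with equality, and the rejection probability of every test along them tends to that under $P$. Testability forces $P$ to satisfy (1).

Exchanging A and B gives $D(P_1,Q_1)=D(P_2,Q_2)$. Hence $D=\Psi(K)$ on bounded pairs. The function $\Psi$ is defined on all of $[0,\infty)$, since $K$ takes every such value on bounded pairs.

(ii) Let $D$ be proper and testable, and fix $t_1>0$ and $t_2\ge0$. Choose a bounded pair with $K(P:Q_A)=t_1$, and put $Q_B:=P$. Since $D$ is proper, $P$ violates (1). Let $\xi$ be a multiplier that depends only on $u$ and has $\int\xi\ln\xi\,du=t_2$. Then

$$K(\xi P:Q_A)=t_1+t_2,\qquad K(\xi P:Q_B)=t_2.\tag{A.3}$$

By (A.1) and testability, $\xi P$ must also violate (1). Thus $\Psi(t_1+t_2)>\Psi(t_2)$.

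Conversely, let $\Psi$ be strictly increasing. On $\mathcal B_M$, hypothesis (1) says that $L:=\ln(q_A/q_B)$ has nonnegative mean, and $|L|\le2M$. Given an alternative $P$, reject when the sample mean of $L$ is below $E_PL/2<0$. By Chebyshev's inequality, the size tends to zero and the power at $P$ tends to one. ∎

### A.3. Proof of Proposition 1

Let $G$ be the group generated by the stated maps. It acts on pairs of densities by $L^1$ isometries, so $\varrho(a,b):=\inf_{g\in G}\|ga-b\|_1$ is a pseudometric on pairs. If $\varrho(a,b)=0$, lower semicontinuity gives $D(b)\le D(a)$, and symmetry gives equality.

For $P\ll Q$, define the *canonical form* of $(P,Q)$ as the following pair on $[0,1]^k$. Its second density is uniform. Its first is the quantile function of $p/q$ under $Q$, evaluated at $x_2$. It suffices to show that every pair has $\varrho$-distance zero from its canonical form.

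Let $i\ne j$, let $e_j$ be the $j$th unit vector, and let $h$ be smooth with compact support. For small $\epsilon>0$, the map $x\mapsto x+h(x_i+\epsilon x_j)e_j$ belongs to $G$. Indeed, in the linear coordinates $y=x_i+\epsilon x_j$ and $(x_l)_{l\ne j}$, it only replaces $y$ by $y+\epsilon h(y)$. As $\epsilon\to0$, its action on $L^1$ converges strongly to that of the shear $x\mapsto x+h(x_i)e_j$. This follows from dominated convergence for continuous functions with compact support, and extends to $L^1$ by the isometry property.

Such shears therefore move every pair by $\varrho$-distance zero. By smoothing, so do shears in which $h$ is a step function with bounded support, and increasing bijections of one coordinate with finitely many linear pieces.

We now permute grid cubes, a standard device (e.g., Brenier and Gangbo 2003). Suppose $p$ and $q$ are constant on the cubes of a grid, and $q>0$ on finitely many cubes $C_1,\dots,C_N$, numbered so that $p/q$ is nondecreasing. Rescale the grid to $\mathbb Z^k$ and proceed in four steps.

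1. For $j=2,\dots,k$, add $b^{j-1}\lfloor x_j\rfloor$ to $x_1$ on the relevant bounded range. For a large integer $b$, the cubes then occupy distinct $x_1$-positions.
2. Shear the other coordinates by step functions of $x_1$, moving $C_l$ to position $(\ast,l-1,0,\dots,0)$.
3. Shear $x_1$ by a step function of $x_2$, moving $C_l$ to $(0,l-1,0,\dots,0)$.
4. Apply the piecewise linear map of $x_2$ that makes $q$ uniform on $[0,1]^k$.

The result is the canonical form.

A general pair with $P\ll Q$ is an $L^1$ limit of such step pairs $(p_j,q_j)$, obtained by averaging over fine grids in large boxes and renormalizing. The distribution of $p_j/q_j$ under $Q_j$ converges weakly to that of $p/q$ under $Q$. All these distributions have mean one, so their quantile functions converge in $L^1$ by Scheffé's lemma. The canonical forms thus converge, which proves the claim. ∎

### A.4. Proof of Theorem 2

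Write $Q:=P_{\theta^*}$, $r_\theta:=f(\cdot;\theta)/f(\cdot;\theta^*)$, and $\ell_\theta:=\ln r_\theta$. For $\theta\in\Theta$, we have $E_Qr_\theta=1$ and $E_P\ell_\theta\le0$.

For a function $g$ of the parameter, let $\|g\|$ be the supremum of $|g|+\|\nabla g\|+\|\nabla^2g\|$ over the neighborhoods in Assumption 2. Then $\|\ell_\cdot(x)\|\le2F(x)$.

*Step 1: Parameters that reproduce $Q$.* Let $T:=\{\theta\in\Theta:P_\theta=Q\}$ and $\Delta_\theta:=\min\{1,\operatorname{dist}(\theta,T)\}$, where parameters of different models are infinitely far apart. By Scheffé's lemma, $E_Q|r_\theta-1|$ is continuous on $\Theta$, so $T$ is closed. If $\theta_j\to t\in T$ with $(\theta_j-t)/\|\theta_j-t\|\to v$, Fatou's lemma and Assumption 1 give

$$\liminf_j\frac{E_Q|r_{\theta_j}-1|}{\|\theta_j-t\|}\ge E_Q|v'\nabla\ell_t|>0.$$

By compactness, $T$ is finite and there is $c>0$ with

$$E_Q|r_\theta-1|\ge c\Delta_\theta\quad\text{for all }\theta\in\Theta.\tag{A.4}$$

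After discarding a null set, $r_t(x)=1$ for all $x$ and all $t\in T$. Let $J(x)$ stack the vectors $\nabla\ell_t(x)=\nabla r_t(x)$, $t\in T$.

By Taylor's theorem, there are a constant $C$ and vectors $a_\theta$ such that every twice continuously differentiable $g$ vanishing on $T$ satisfies, for $\theta\in\Theta$,

$$|g(\theta)|\le C\|g\|\Delta_\theta,\qquad\big|g(\theta)-a_\theta'(\nabla g(t))_{t\in T}\big|\le C\|g\|\Delta_\theta^2.\tag{A.5}$$

In a small ball around $t\in T$, the vector $a_\theta$ has $\theta-t$ in block $t$ and zeros elsewhere. Outside these balls, $a_\theta=0$.

*Step 2: A simple approximation to $P$.* Let $w_0:=dP/dQ$. Let $\mathcal W$ be the convex set of $Q$-densities $w$ that take finitely many values, vanish where $w_0$ does, and have $F$ bounded on $\{w>0\}$. We claim that for every $\delta>0$ there is $w\in\mathcal W$ with

$$E_Q[|w-w_0|F]<\delta,\qquad E_Q[wJ]=E_PJ.\tag{A.6}$$

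Let $\mathcal A$ be the affine hull of the support of $J$ under $P$. The set $Z:=\{E_Q[wJ]:w\in\mathcal W\}\subset\mathcal A$ is convex, and $z:=E_PJ$ is interior to it relative to $\mathcal A$. Otherwise, some affine function $a$, not identically zero on $\mathcal A$, would satisfy $a(z)=0$ and $a\ge0$ on $Z$. Taking normalized indicators for $w$ gives $a(J)\ge0$ $P$-almost surely. Since $E_Pa(J)=0$, we would get $a=0$ on $\mathcal A$, a contradiction.

Now choose $w_j\in\mathcal W$ with $E_Q[|w_j-w_0|F]\to0$, so that $z_j:=E_Q[w_jJ]\to z$. Choose $\lambda_j\downarrow0$ with $\|z_j-z\|/\lambda_j\to0$. The point $z-(1-\lambda_j)(z_j-z)/\lambda_j$ eventually lies in a fixed simplex in $Z$ around $z$. It then equals $E_Q[v_jJ]$, with $v_j$ in the convex hull of a fixed finite subset of $\mathcal W$. For large $j$, the density $(1-\lambda_j)w_j+\lambda_jv_j$ satisfies (A.6).

By (A.5) and (A.6),

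$$E_Q[w\ell_\theta]=E_P\ell_\theta+E_Q[(w-w_0)(\ell_\theta-a_\theta'J)]\le2C\delta\Delta_\theta^2.\tag{A.7}$$

There is also a constant $C_w$ such that $|\ell_\theta|\le C_w\Delta_\theta$ on $\{w>0\}$.

*Step 3: The distribution of the factor.* For $\varepsilon\in(0,1)$ and $\tau>0$, put $y_0:=\varepsilon/(1+\tau)$ and $y_1:=y_0e^\tau$. Let $\beta(v):=3v^2-2v^3$ on $[0,1]$, extended by zero to the left and by one to the right. Then $0\le\beta'\le3/2$, and $\beta'$ is Lipschitz with constant 6. Define

$$G_0(y):=\int_0^{\min(y,y_1)}\min(1,y_0/v)\,dv,\qquad G_1(y):=(1-\varepsilon)\,\beta\Big(\frac{\ln(y/y_0)}{\tau}\Big),$$

and $H_w:=G_0+wG_1$.

Take $\tau$ so large that $6\max w/\tau^2\le y_0$ and $y_1>1$. Then $y^2H_w''(y)\le-y_0+6w/\tau^2\le0$ on $(y_0,y_1)$. Moreover, $H_w'$ is nonnegative, equals one on $(0,y_0]$, is continuous at $y_0$, and vanishes beyond $y_1$. For each value of $w$, it is therefore the survival function of a random variable $Y_w\in[y_0,y_1]$, and

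$$E\min(Y_w,y)=H_w(y),\qquad EY_w=\varepsilon+(1-\varepsilon)w.$$

Let $\gamma\in[y_0,y_1]$, and let $r>0$ be any function with $E_Qr=1$ and $\ln r$ bounded on $\{w>0\}$. The difference $G_0(\gamma r)-G_0(\gamma)$ is at most $y_0(r-1)$ when $r<1$, and at most $y_0\ln r$ when $r\ge1$. With $e:=E_Q(r-1)^+=E_Q|r-1|/2\le1$, Jensen's inequality gives

$$E_Q[G_0(\gamma r)-G_0(\gamma)]\le y_0\{\ln(1+e)-e\}\le-y_0e^2/4.$$

For $G_1$ we use $\beta(v+h)-\beta(v)\le\beta'(v)h+3h^2$, where $v$ depends only on $\gamma$ and $h=(\ln r)/\tau$. Together these yield

$$E_Q[H_w(\gamma r)-H_w(\gamma)]\le-\frac{\varepsilon\,(E_Q|r-1|)^2}{16(1+\tau)}+\frac{3\,(E_Q[w\ln r])^+}{2\tau}+\frac{3\,E_Q[w(\ln r)^2]}{\tau^2}.\tag{A.8}$$

*Step 4: Placing the factor on the sample space.* Let $0<\zeta<c/(2C)$. Choose a countable measurable partition $\mathcal C$ of $\mathcal S$ into cells of diameter at most $\zeta$. We require that on each cell $w$ is constant, and that $r_\cdot(x)$ and $\ell_\cdot(x)$ vary by at most $\zeta$ in $\|\cdot\|$. Such a partition exists because the twice continuously differentiable functions are separable under $\|\cdot\|$. Discard null cells.

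The vector $J$ is bounded on each cell. By Lyapunov's theorem, a cell can be split into two parts that each carry half of the vector measure $(1,J)\,dQ$. Repeat this indefinitely, and let $U(x)\in[0,1]$ have the successive choices as its binary digits. Under $Q$, the variable $U$ is uniform and independent of the cell, and

$$E_Q[J\mid\mathcal C,U]=E_Q[J\mid\mathcal C].$$

Let $Y(x)$ be the $U(x)$-quantile of $Y_{w(x)}$, and define $P':=YQ$. This is a probability distribution, and $y_0\le Y\le y_1$.

Put $\bar r_\theta:=E_Q[r_\theta\mid\mathcal C]$. Applying (A.5) to $r_\cdot(x)-r_\cdot(x')$, with $x$ and $x'$ in the same cell, gives

$$|\bar r_\theta-r_\theta|\le C\zeta\Delta_\theta,\qquad\big|E_Q[r_\theta\mid\mathcal C,U]-\bar r_\theta\big|\le2C\zeta\Delta_\theta^2.\tag{A.9}$$

We can now bound the three terms of (A.8) for $r=\bar r_\theta$.

* By (A.4) and (A.9), $E_Q|\bar r_\theta-1|\ge c\Delta_\theta/2$.
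* On a cell, $\ell_\theta$ varies by at most $C\zeta\Delta_\theta$. Hoeffding's lemma gives $\ln\bar r_\theta\le E_Q[\ell_\theta\mid\mathcal C]+C^2\zeta^2\Delta_\theta^2$. By (A.7), $E_Q[w\ln\bar r_\theta]\le(2C\delta+C^2\zeta^2)\Delta_\theta^2$.
* On $\{w>0\}$, we have $|\ln\bar r_\theta|\le C_w\Delta_\theta$.

Since $Y$ is a function of the cell and $U$, the conditional Jensen inequality and (A.9) give

$$E_Q\min(Y,\gamma r_\theta)\le E_QH_w(\gamma\bar r_\theta)+2C\gamma\zeta\Delta_\theta^2.$$

Also, $E_Q\min(Y,\gamma)=E_QH_w(\gamma)$. For $\gamma\in[y_0,y_1]$ and $\theta\in\Theta$, it follows that

$$E_Q\min(Y,\gamma r_\theta)-E_Q\min(Y,\gamma)\le\Delta_\theta^2\left\{-\frac{\varepsilon c^2}{64(1+\tau)}+\frac{3C\delta}{\tau}+\frac{3C_w^2}{\tau^2}+\frac{3C^2\zeta^2}{2\tau}+2Cy_1\zeta\right\}.\tag{A.10}$$

*Step 5: Choice of constants.* Choose $\varepsilon$ first, then $\delta<\varepsilon c^2/(192C)$, and then $w$. Next, choose $\tau$ so large that the first three terms in braces have a negative sum. The whole expression in braces is then negative for all small $\zeta$.

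The left side of (A.10) is also nonpositive for $\gamma\notin[y_0,y_1]$. In that case $E_Q\min(Y,\gamma)=\min(1,\gamma)$, which bounds $E_Q\min(Y,\gamma r_\theta)$ from above. By Blackwell's theorem, for each $\theta$ some kernel maps $(P',P_\theta)$ to $(P',Q)$. This proves (2).

It remains to compare $P'$ with $P$. Let $\tilde P:=\{\varepsilon+(1-\varepsilon)w\}Q$. For $|\psi|\le F$,

$$|E_{\tilde P}\psi-E_P\psi|\le\delta+\varepsilon(E_QF+E_PF),\qquad|E_{\tilde P}\phi-E_P\phi|\le n(\delta+2\varepsilon).$$

Both bounds can be made arbitrarily small by the choice of $\varepsilon$ and $\delta$.

The distributions $P'$ and $\tilde P$ give equal mass to each cell. As $\zeta\to0$, expectations of bounded Lipschitz functions under $P'$ therefore converge to those under $\tilde P$. These functions are dense in $L^1(Q)$, and the bound $y_1$ does not depend on $\zeta$. Lemma A.1 extends the convergence to $\phi$ and to the functions $\psi_i$ of Assumption 3. For small $\zeta$, we obtain $P'\in\mathcal P$ and $|E_{P'}\phi-E_P\phi|<\eta$. ∎

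*Proof of Remark 4.* For equivalent $P$ and $Q$, Taylor's formula for convex functions gives

$$\int\chi(p/q)\,q=\int_0^\infty\Big\{\min(1,\gamma)-\int\min(p,\gamma q)\Big\}\,d\chi'(\gamma).$$

This is finite for $(P',P_{\theta^*})$. For $\theta\notin T$, the left side of (A.10) is strictly negative on $[y_0,y_1]$, which is a neighborhood of one. ∎

*Open conditions on the log-likelihood.* To justify the claim after Assumption 3, partition $\mathcal S$ into countably many cells on which $\ln f(x;\cdot)$ varies by at most $\zeta$ in $\|\cdot\|$. Keep finitely many cells that carry all but $\zeta$ of $E_PF$. Suppose $P'$ matches closely enough the probabilities of these cells and the integral of $F$ over the remainder. Then $\|E_{P'}\ln f(X;\cdot)-E_P\ln f(X;\cdot)\|\le6\zeta$.

### A.5. Proofs of the Corollaries

*Corollary 1.* If $P\in\mathcal N_{\rm KL}$, we may take $\theta^*\in\Theta_A$ in Theorem 2. By (2), $P'\in\mathcal N_D$ for every monotone $D$. Since $K$ is monotone and $K(P':P_{\theta^*})<\infty$, we also have $d^*(P')\ge0$. Thus $P'\in\mathcal N_*$. Let $\eta\to0$ and use $\mathcal N_*\subset\mathcal N_{\rm KL}\cap\mathcal N_D$. ∎

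*Corollary 2.* Let $h$ be bounded with mean zero. By Assumption 3, $P_{n,h}\in\mathcal P$ for large $n$. Compactness and uniqueness of the maximizers give $\sqrt n\,d^*(P_{n,h})\to E_{P_0}[hL]$. In particular, $E_{P_0}[gL]=-\delta$.

If $E_{P_0}[hL]>0$, Corollary 1 gives $\limsup_nE_{P_{n,h}}\phi_n\le\alpha$. Under $P_{n,h}$, the sample log-likelihood ratio of $P_{n,g}$ to $P_{n,h}$ converges in distribution to $N(-v^2/2,v^2)$, where $v^2=E_{P_0}(g-h)^2$. Under $P_{n,g}$, it converges to $N(v^2/2,v^2)$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(v-z_{1-\alpha})$. Letting $h$ approach $g+\delta L/\sigma^2$ in $L^2(P_0)$, subject to $E_{P_0}[hL]>0$, sends $v$ to $\delta/\sigma$. ∎

*Corollary 3.* Apply Theorem 2 to the test that rejects when $\theta^*\notin C_n$. By (2), $E_{P'}\phi\le\alpha$. Hence $E_P\phi\le\alpha+\eta$ for every $\eta>0$. ∎

### A.6. Proof of Theorem 3

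(i) The sample mean of $c_1\ln(q_A/q_B)$ shows that (c) implies (a). Since $k>4s$, (a) implies (b). Assume (b).

By invariance and Assumption 4, $D$ is continuous under weak convergence of likelihood ratio distributions supported in a fixed compact subset of $(0,\infty)$. To see this, represent these distributions by their quantile functions. We will show that a multiplier never changes $\Gamma$. A perturbation of size $\tau_n$ changes it by $o(\tau_n^2)$, and $O(\tau_n^{-2})$ such perturbations suffice.

*Step 1: One small perturbation.* Let $\varphi\ne0$ be smooth, compactly supported in $(0,1)^k$, bounded by one in absolute value, and odd under $x_1\mapsto1-x_1$. Let $a$ be the volume of $\{\varphi\ne0\}$, which we can make arbitrarily small.

Put $N:=\lceil n^{2/(4s+k)}\rceil$ and $\tau_n:=c_\varphi N^{-s}$, so that $\tau_n^2$ is of exact order $\rho_n$. Divide the unit cube into $N^k$ equal cells, and let $\varphi_j$ be the copy of $\varphi$ on cell $j$, rescaled in its argument only. For signs $\sigma_j=\pm1$, put

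$$b_\sigma:=\sum_j\sigma_j\varphi_j,\qquad p_\sigma:=1+\tau_nb_\sigma.$$

If $c_\varphi\le1/2$ is small enough, every $P_\sigma$ lies in $\mathcal H_s$. Averaging over independent uniform sign vectors $\sigma,\sigma'$, the mixture of the $P_\sigma^n$ has a density whose square integrates to

$$E\Big(1+\tau_n^2N^{-k}\|\varphi\|_2^2\sum_j\sigma_j\sigma_j'\Big)^n\le\exp(n^2\tau_n^4N^{-k}/2)\le e^{1/32}.$$

Its total variation distance from the uniform distribution is thus below $1/4$.

Now let $P,Q_A,Q_B$ be defined on any standard Borel space, with both pairs $M$-bounded. Put $Z:=(dQ_A/dP,dQ_B/dP)$. Let $b$ be a random variable whose distribution under $P$ is that of $\varphi$ on the unit cube. Suppose $(b,Z)$ and $(-b,Z)$ have the same distribution under $P$. We claim that, for all large $n$ and uniformly over these choices,

$$|\Gamma((1+\tau_nb)P)-\Gamma(P)|\le2C_M\delta_n.\tag{A.11}$$

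To prove this, divide $[0,1]$ into short intervals $I$. For each $I$, consider the points in the left halves of the cells where $|b_\sigma|\in I$. This set does not depend on $\sigma$. If it has positive volume, define $(q_A,q_B)$ on it to have the conditional distribution of $Z$ given $|b|\in I$. Extend to the right halves by reflection.

The resulting densities have $|\ln q_A|,|\ln q_B|\le M$, and their joint distribution is that of $Z$. By the reflection symmetry, the distribution of $(b_\sigma,q_A,q_B)$ does not depend on $\sigma$, so neither does $\Gamma(P_\sigma)$.

Suppose this common value differed from the value of $\Gamma$ at the uniform distribution by more than $2C_M\delta_n$. Definition 3 would then give an event with probability at least $3/4$ under the uniform distribution and at most $1/4$ under the mixture. That is impossible. As the intervals shrink, $(b_\sigma,q_A,q_B)$ converges in distribution to $(b,Z)$, and continuity gives (A.11).

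*Step 2: Iteration.* Fix a probability measure $\nu$ and $\nu$-densities $q_A,q_B$ with bounded logarithms. Fix $\Lambda>1$, and let $p_0\in[1/\Lambda,\Lambda]$ be any $\nu$-density with $E_\nu[p_0\mid q_A,q_B]=1$. We adjoin independent random variables as needed.

Given $p_t$, define

$$I_t:=\{1/\Lambda+\Lambda\tau_n\le p_t\le\Lambda-\Lambda\tau_n\},\qquad\pi_t:=E_\nu[p_t1_{I_t}].$$

Stop if the number $\pi_t$ is less than $a$. Otherwise, set

$$p_{t+1}:=p_t(1+\tau_nb_t),\qquad b_t:=1_{I_t}B_tS_t.$$

Here $B_t$ is Bernoulli with mean $a/\pi_t$, and $S_t$ has the symmetric distribution of $\varphi$ given $\varphi\ne0$. They are independent of each other and of everything before.

Each $p_t$ lies in $[1/\Lambda,\Lambda]$ and has conditional mean one given $(q_A,q_B)$. Under $p_t\nu$, the variable $b_t$ satisfies the conditions of Step 1, with one $M$ for all $t$ and $n$. Moreover,

$$E_\nu p_{t+1}^2-E_\nu p_t^2=\tau_n^2E_\nu[p_t^2b_t^2]\ge\tau_n^2\|\varphi\|_2^2/\Lambda.$$

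The procedure therefore stops at some $t^*\le\Lambda^3/(\tau_n^2\|\varphi\|_2^2)$. By (A.11),

$$|\Gamma(p_{t^*}\nu)-\Gamma(p_0\nu)|\le2C_M\delta_nt^*=O(\delta_n/\rho_n)\to0.$$

Round $p_{t^*}$ at random to $p^\sharp\in\{1/\Lambda,\Lambda\}$, preserving its conditional mean. Since $\nu(I_{t^*})\le\Lambda a$,

$$E_\nu|p^\sharp-p_{t^*}|\le2\Lambda\tau_n+\Lambda^2a.$$

The variable $p^\sharp$ takes two values and has conditional mean one given $(q_A,q_B)$. Hence the joint distribution of $(p^\sharp,q_A,q_B)$ does not depend on $p_0$, $n$, or $\varphi$. Letting $n\to\infty$ and then $a\to0$, continuity gives $\Gamma(p_0\nu)=\Gamma(p^\sharp\nu)$.

*Step 3: Conclusion.* Apply Step 2 with $\nu=P$, once with $p_0=1$ and once with $p_0$ equal to a multiplier $\xi$. This gives $\Gamma(\xi P)=\Gamma(P)$.

By Lemma A.2 and the product construction in Section A.2, $D=\Psi(K)$ on bounded pairs. By (A.3),

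$$\Psi(t_1+t_2)-\Psi(t_2)=\Psi(t_1)-\Psi(0).$$

Thus $\Psi-\Psi(0)$ is additive and bounded below on $[0,\infty)$. It is therefore linear with nonnegative slope, which proves (c).

(ii) Here $\Gamma(P)=\int vp^2$, where $v:=1/q_B-1/q_A$ is bounded by $e^M$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on the $N^k$ cells. Regarding $v$ as a multiplication operator, put

$$S:=v\Pi+\Pi v-\Pi v\Pi=v-(I-\Pi)v(I-\Pi).$$

This symmetric operator has bounded norm and rank $O(N^k)$. It thus has a kernel $S(x,y)$ with $\iint S^2=O(N^k)$.

The U-statistic with this kernel has bias $-\int v(p-\Pi p)^2=O(N^{-2s})$. Since $p\le3/2$, its variance is $O(\|Sp\|_2^2/n+N^k/n^2)$. Both $N^{-2s}$ and $N^{k/2}/n$ are $O(\rho_n)$, and the constants depend only on $M$, $s$, and $k$. Chebyshev's inequality completes the proof. ∎
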